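# Nemirovski's inequality with weak variance and the Dvoretzky dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Massart and Rossignol studied the inequality $\mathbb E\|S_n\|^2\le Cv$ for sums of independent centered random vectors, where $v$ is the weak variance. The Dvoretzky dimension $D$ of the space, defined as the best constant for Gaussian vectors, is a lower bound for $C$, and symmetrization allows $C=2\pi D$. We construct spaces that show how far this can be improved. For identically distributed summands, the optimal universal factor in place of $2\pi$ is $2.469\ldots$, and the optimal loss with respect to symmetric summands is $2$. For arbitrary independent summands in complex spaces, the optimal factor is given by a variational formula and lies between $3.58$ and $3.66$. In real spaces it lies between $8/9$ of that number and the number itself. We also show that the constant in $\mathsf{Var}\|S_n\|\le 2v$ is optimal, and becomes $1$ for symmetric summands.

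**Keywords and phrases:** Nemirovski's inequality, weak variance, symmetrization, Dvoretzky dimension, Sudakov–Fernique inequality.

## 1. Introduction

Consider a nonzero separable Banach space $\mathbb B$ over $\mathbb K=\mathbb R$ or $\mathbb C$, and independent, centered, square-integrable random vectors $X_1,\dots,X_n$ in $\mathbb B$, with sum $S_n$. Nemirovski's inequality bounds $\mathbb E\|S_n\|^2$ by a multiple of $\sum_i\mathbb E\|X_i\|^2$; see [2]. Massart and Rossignol [8] put forward the stronger form

$$\mathbb E\|S_n\|^2\le Cv,\qquad v=\mathbb E\sup_{\|t\|\le1}\sum_{i=1}^n|\langle t,X_i\rangle|^2, \tag{1.1}$$

where $t$ runs over the dual unit ball. They obtain $C=1154d$ in real spaces of dimension $d$. In $\ell^\infty(\mathbb R^d)$ they obtain $C=2+2\ln(2d)$ for symmetric summands and $C=2+8\ln(2d)$ for centered ones.

Two steps of their method do not depend on the space: the bound $\mathsf{Var}\|S_n\|\le2v$, and a symmetrization which costs a factor $4$. The aim of this note is to find the limits of these steps, and of (1.1) itself.

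Denote by $W(\mathbb B)$ the best constant in (1.1), over all $n$. Denote by $W_{\rm iid}(\mathbb B)$ and $W_{\rm sym}(\mathbb B)$ the best constants for identically distributed and for symmetric summands.

In terms of the dimension alone, the answer is classical. By John's theorem, $\|x\|^2\le\sum_jc_j|\langle t_j,x\rangle|^2$ for some unit functionals $t_j$ and positive weights of sum $d$. Hence $W\le d$, with equality in Euclidean space.

A finer yardstick comes from Gaussian vectors. Throughout, $g_l$ and $\varepsilon_l$ denote independent *real* standard normal and Rademacher variables. For a finite sum $R=\sum g_lx_l$ or $R=\sum\varepsilon_lx_l$, put $\sigma^2(R)=\sup_{\|t\|\le1}\sum_l|\langle t,x_l\rangle|^2$. The *Dvoretzky dimension* of $\mathbb B$ is

$$D(\mathbb B)=\sup\Big\{\mathbb E\|R\|^2:\ R=\sum g_lx_l,\ \sigma^2(R)\le1\Big\}.$$

Up to universal factors, it is the largest dimension of a $2$-Euclidean subspace [10, Chapter 4]. By conditioning, $W_{\rm sym}$ is the same supremum taken over Rademacher sums. One has

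$$D\le W_{\rm sym}\le\frac\pi2D,\qquad D\le W_{\rm iid}\le W\le4W_{\rm sym}\le2\pi D. \tag{1.2}$$

The lower bounds follow from the law of large numbers applied to i.i.d. Gaussian summands. The upper bounds are the usual symmetrization and Gaussian comparison [7].

We know of no better universal factors in the literature. For $\ell^p(\mathbb R^d)$, inequality (1.1) is also treated by symmetrization in [1, Section 13.5]. Kashlak [4] trades the symmetrization factor for an additive term that depends on the law of the summands. A question of the same kind as ours, for Enflo and Rademacher type constants, was settled in [3].

Here are our results. The suprema are over all spaces with $D<\infty$, and over either field unless one is specified.

| Ratio | Bound from (1.2) | Supremum |
|---|---|---|
| $W_{\rm iid}/D$ | $2\pi$ | exactly $c_*=2.469\ldots$ |
| $W_{\rm iid}/W_{\rm sym}$ | $4$ | exactly $2$ |
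| $W/D$, complex spaces | $2\pi$ | exactly $\Gamma^{-2}\in(3.58,\,3.66)$ |
| $W/D$, real spaces | $2\pi$ | between $\frac89\Gamma^{-2}$ and $\Gamma^{-2}$ |
| $W/W_{\rm sym}$ | $4$ | between $2.02$ and $2.75$ |

The constant $c_*$ is defined in (4.1), and

$$\Gamma=\sup\Big\{\mathbb E\max_{k\le m}a_kg_k:\ m\ge1,\ a_k\ge0,\ \sum_ka_k^2\le1\Big\}. \tag{1.3}$$

Thus no method can remove the loss due to asymmetry, and identically distributed summands are not the worst case. We do not determine the last two suprema exactly.

For the lower bounds, it is not enough to find a law for which symmetrization is tight. We need a space that carries one large centered sum, while *every* Gaussian or Rademacher sum in it with the same weak variance is markedly smaller.

Section 2 collects the tools, and Section 3 deals with the variance bound. Sections 4 and 5 treat identically distributed and arbitrary summands. Section 6 lists what remains open, and the Appendix estimates $\Gamma$.

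## 2. Some comparison and concentration tools

We use three classical facts; see [1, Chapters 3 and 13].

**Theorem 2.1.**

(i) *(Efron–Stein) Let $Z$ be a square-integrable function of independent variables, and let $Z_i$ be a function of all of them except the $i$th. Then $\mathsf{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.*

(ii) *For bounded $T\subset\mathbb R^L$, the variances of $\sup_{t\in T}\sum t_l\varepsilon_l$ and $\sup_{t\in T}\sum t_lg_l$ are at most $2\sup_{t\in T}\sum t_l^2$.*

(iii) *(Sudakov–Fernique) If centered real Gaussian vectors satisfy $\mathbb E(\xi_k-\xi_l)^2\le\mathbb E(\zeta_k-\zeta_l)^2$ for all $k,l$, then $\mathbb E\max_k\xi_k\le\mathbb E\max_k\zeta_k$.*

For the upper bounds we draw more than $n$ vectors, attach random multipliers to them, and keep those with the best multipliers. The conditioning is the same as in the usual comparison of Rademacher and Gaussian averages.

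**Lemma 2.2.** *Let $(U_j)$ be a finite family of independent, centered, square-integrable vectors, independent of a $\sigma$-field $\mathcal G$. Let square-integrable real multipliers $\xi_j$, a sign $\eta$ and distinct indices $j_1,\dots,j_n$ be $\mathcal G$-measurable. Assume that $U_j$ has the law of $X_i$ whenever $j$ is a possible value of $j_i$, and that $\mathbb E[\eta\xi_{j_i}]=c$ for every $i$. Then*

$$c^2\,\mathbb E\|S_n\|^2\le\mathbb E\Big\|\sum_j\xi_jU_j\Big\|^2.$$

*Proof.* Given $\mathcal G$, the sequence $Y=(U_{j_i})_{i\le n}$ has the law of $(X_i)_{i\le n}$, and the unselected vectors are centered and independent of it. So $Y$ is independent of $\mathcal G$, and $\mathbb E[\eta\sum_j\xi_jU_j\mid Y]=c\sum_iY_i$. Apply Jensen's inequality. □

Our examples have norms of the form $\|x\|_{\mathcal F}=\max_{f\in\mathcal F}|f(x)|$, where $\mathcal F$ is a compact family of linear functionals. By convexity, the supremum defining $v$ can then be restricted to $\mathcal F$. The next lemma reduces the computation of $D$ and $W_{\rm sym}$ to a one-sided first moment. As in [8], concentration disposes of the square.

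**Lemma 2.3.** *For an unbounded set of integers $n$, let $\mathbb B_n$ be a finite-dimensional space with norm $\max(\|x\|_{\mathcal F_n},\|x\|_{\mathcal H_n})$, and put $\Psi(x)=\max_{f\in\mathcal F_n}\operatorname{Re}f(x)$. Assume that every Gaussian sum $R$ in $\mathbb B_n$ with $\sigma^2(R)\le n$ satisfies*

$$\mathbb E\Psi(R)\le\rho n,\qquad \mathbb E\|R\|_{\mathcal H_n}^4\le C_0n^3,$$

*where $\rho$ and $C_0$ do not depend on $n$. Then $\limsup_n D(\mathbb B_n)/n\le\rho^2$. The same statement holds for Rademacher sums and $W_{\rm sym}$.*

*Proof.* In the real case let $\Omega=\{\pm1\}$ and $\lambda=1$. In the complex case let $\Omega$ be the set of $q$th roots of unity, $q\ge3$, and let $\lambda=1/\cos(\pi/q)$. In both cases $\|x\|_{\mathcal F_n}\le\lambda\max_{\omega\in\Omega}\Psi(\omega x)$. The hypothesis applies to each $\omega R$, so

$$\|R\|\le\lambda\rho n+\lambda\sum_{\omega\in\Omega}|\Psi(\omega R)-\mathbb E\Psi(\omega R)|+\|R\|_{\mathcal H_n}.$$

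By Theorem 2.1(ii),

$$(\mathbb E\|R\|^2)^{1/2}\le\lambda\rho n+\lambda|\Omega|\sqrt{2n}+C_0^{1/4}n^{3/4}.$$

The supremum of the left-hand side over $R$ is $\sqrt{nD(\mathbb B_n)}$. Let $n\to\infty$ and then, in the complex case, $q\to\infty$. The Rademacher case is identical. □

## 3. The factor 2 in the variance bound is needed

Proposition 3.2 of [8] states that $\mathsf{Var}\|S_n\|\le2v$. We show that the factor $2$ is entirely due to asymmetry, and that an arbitrarily small bias is enough to approach it. The treatment of the signs in part (i) is the parity argument of Latała and Oleszkiewicz [6].

**Proposition 3.1.**

(i) *For symmetric summands, $\mathsf{Var}\|S_n\|\le v$, and the constant $1$ is optimal.*

(ii) *For centered summands in finite-dimensional real spaces, the supremum of $\mathsf{Var}\|S_n\|/v$ is $2$.*

*Proof.* (i) We may write $X_i=\varepsilon_iY_i$, with $\varepsilon$ independent of $Y$. Put $Z=\|S_n\|$, $R_i=S_n-X_i$ and

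$$a_i=\|R_i+Y_i\|-\|R_i\|,\qquad b_i=\|R_i-Y_i\|-\|R_i\|.$$

By convexity, $a_i+b_i\ge0$. Given $Y$, the function $Z$ is even in $\varepsilon$, so its Walsh coefficients of degree one vanish. Therefore

$$\mathsf{Var}(Z\mid Y)\le\frac12\sum_A|A|\,\widehat Z(A)^2=\frac18\sum_i\mathbb E[(a_i-b_i)^2\mid Y].$$

Theorem 2.1(i) with $Z_i=\mathbb E[\|R_i\|\mid Y]$, followed by Jensen's inequality, gives $\mathsf{Var}\,\mathbb E[Z\mid Y]\le\frac14\sum_i\mathbb E(a_i+b_i)^2$.

Whenever $a+b\ge0$, we have

$$\tfrac14(a+b)^2+\tfrac18(a-b)^2\le\tfrac12(a_+^2+b_+^2).$$

This is clear if $a,b\ge0$. Otherwise we may assume $-a\le b\le0$. The left-hand side is then convex in $b$, with values $a^2/2$ and $3a^2/8$ at the endpoints.

It follows that $\mathsf{Var}Z\le\sum_i\mathbb E(Z-\|R_i\|)_+^2$. If $t$ is a norming functional of $S_n$, then $Z-\|R_i\|\le|\langle t,X_i\rangle|$ for every $i$, so the sum is at most $v$. For optimality, take one symmetric variable in $\{-1,0,1\}$ which is nonzero with small probability.

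(ii) Fix $0<p<r<1/2$. For large $N$, equip $\mathbb R^N\times\mathbb R^{N^2}$ with the norm

$$\|(x,y)\|=\max_{|A|\le rN}\Big\{\Big|\sum_{i\in A}x_i\Big|+\frac{p|A|}{N^2}\|y\|_1\Big\}.$$

Take the $N+N^2$ independent summands $((\delta_i-p)e_i,0)$ and $(0,\varepsilon_je_j)$, where the $\delta_i$ are Bernoulli variables of mean $p$. The norm of their sum is

$$Z=\max_{|A|\le rN}\max\Big\{\sum_{i\in A}\delta_i,\ \sum_{i\in A}(2p-\delta_i)\Big\}.$$

Let $H=\sum_i\delta_i$. Then $Z=H$ whenever $2prN\le H\le rN$. This event fails with exponentially small probability, and both variables lie in $[0,N]$. Hence $\mathsf{Var}Z=Np(1-p)+o(1)$.

The norm is generated by the functionals $(\pm\mathbf 1_A,\,p|A|s/N^2)$, where $s$ is a vector of signs. So $v\le rN(1-p)^2+1$, and the lower limit of $\mathsf{Var}Z/v$ is at least $p/(r(1-p))$. This tends to $2$ as $p,r\to1/2$. □

## 4. Identically distributed summands

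Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. On $(0,\infty)$, the function

$$u\bar\Phi(u)/\phi(u)=\int_0^\infty e^{-s-s^2/(2u^2)}\,ds$$

increases from $0$ to $1$. We can therefore define $z>0$, $\alpha$ and $c_*$ by

$$\phi(z)=2z\bar\Phi(z),\qquad\alpha=\bar\Phi(z),\qquad c_*=\frac1{4z^2\alpha}. \tag{4.1}$$

Numerically, $z=0.6120\ldots$ and $\alpha=0.2702\ldots$. The proofs use only $0.6<z<0.62$ and $0.26<\alpha<0.28$. The number $\alpha$ is the one in Kelley's 27% rule [5].

**Theorem 4.1.** *In every real or complex separable Banach space,*

$$W_{\rm iid}\le c_*D\qquad\text{and}\qquad W_{\rm iid}\le2W_{\rm sym}.$$

*Over either field, there is a sequence of finite-dimensional spaces along which $W_{\rm iid}/D\to c_*$ and $W_{\rm iid}/W_{\rm sym}\to2$.*

### 4.1. The upper bounds

Extend the sample to an infinite i.i.d. sequence, and let $v_N$ be the weak variance of its first $N$ terms. Averaging over subsets of size $n$ gives $v_N\le(N/n)v$ for $N\ge n$.

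First take $N=2n-1$ Rademacher multipliers. Let $\eta$ be the majority sign, and select $n$ indices that carry it. Lemma 2.2 applies with $c=1$, so $\mathbb E\|S_n\|^2\le W_{\rm sym}v_N\le2W_{\rm sym}v$.

We turn to the Gaussian bound. For $n\le2$, the Cauchy–Schwarz inequality gives $\mathbb E\|S_n\|^2\le2v\le c_*Dv$, since $D\ge1$. So let $n\ge3$ and $N=\lfloor(n+1)/\alpha\rfloor$.

Let $T_+$ be the sum of the $n$ largest of $g_1,\dots,g_N$, and let $T_-$ be the same sum for $-g_1,\dots,-g_N$. Choose the sign $\eta$ for which $T_\eta$ is larger, and list the corresponding $n$ indices in uniformly random order. By Lemma 2.2,

$$c^2\,\mathbb E\|S_n\|^2\le\frac Nn\,Dv,\qquad c=\frac{\mathbb E\max(T_+,T_-)}n=\frac{\mathbb ET_+}n+\frac{\mathbb E|T_+-T_-|}{2n}. \tag{4.2}$$

To bound the first term of $c$, put $I=\phi\circ\bar\Phi^{-1}$, so that $I'=\bar\Phi^{-1}$ and $I''=-1/I$. We claim that

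$$h(u):=I(u)-zu(3-u/\alpha)\ge0\qquad(0\le u\le1). \tag{4.3}$$

Indeed, $h(0)=h(\alpha)=h'(\alpha)=0$ and $h(1)>0$. Moreover $h''=2z/\alpha-1/I$ is concave, because $I$ is positive and concave. Thus

$$\frac{h(u)}{(u-\alpha)^2}=\int_0^1(1-s)\,h''(\alpha+s(u-\alpha))\,ds$$

is concave in $u$ and has nonnegative limits at $0$ and $1$. This proves (4.3).

Let $\theta$ be the $n$th largest of $g_2,\dots,g_N$, and let $U=\bar\Phi(\theta)$. As a uniform order statistic, $U$ satisfies $\mathbb EU=n/N$ and $\mathbb EU^2=n(n+1)/(N(N+1))$. By (4.3) and the choice of $N$,

$$\mathbb ET_+=N\,\mathbb E[g_1\mathbf 1_{g_1>\theta}]=N\,\mathbb EI(U)\ge zn\Big(3-\frac{n+1}{\alpha(N+1)}\Big)\ge2zn.$$

For the second term of $c$, let $\bar g$ be the average of $g_1,\dots,g_N$. The vector $(g_j-\bar g)_j$ is symmetric and independent of $\bar g$, so $\mathbb E[T_+-T_-\mid\bar g]=2n\bar g$. Consequently,

$$c\ge2z+\sqrt{\frac2{\pi N}}\ge2z\Big(1+\frac{0.32}{\sqrt{n+1}}\Big).$$

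The square of the last bracket is at least $1+1/n$. Indeed, $0.64n/\sqrt{n+1}+0.1024n/(n+1)$ is increasing in $n$ and exceeds $1$ at $n=3$. Hence $c^2\ge4z^2(n+1)/n\ge N/(c_*n)$, and (4.2) gives $\mathbb E\|S_n\|^2\le c_*Dv$.

### 4.2. An extremal space

Let $n,m\ge2$ be powers of two, and let $M=nm$. On $\mathbb B_n=\{x\in\mathbb K^M:\sum_jx_j=0\}$ define

$$\|x\|=\max\Big\{\max_{|A|=n}\Big|\sum_{j\in A}x_j\Big|,\ \max_\chi|\langle\chi,x\rangle|\Big\},$$

where $\chi\in\{\pm1\}^M$ ranges over the $M-1$ nonconstant Walsh functions. Call these two families of functionals $\mathcal F_n$ and $\mathcal H_n$. The second family is too small to affect the size of a random sum. Its role is to make the weak variance control the trace of the covariance.

Let $K_1,\dots,K_n$ be independent and uniform on $\{1,\dots,M\}$, and let $X_i=e_{K_i}-\mathbf 1/M$. Every functional in either family is bounded by $1$ in modulus on $X_i$, so $v\le n$. A set $A$ containing all the $K_i$ shows that $\|S_n\|\ge n(1-1/m)$. Thus

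$$W_{\rm iid}(\mathbb B_n)\ge n(1-1/m)^2. \tag{4.4}$$

Now let $R$ be any Gaussian or Rademacher sum in $\mathbb B_n$ with $\sigma^2(R)\le n$. Then

$$\mathbb E\|R\|_{\mathcal H_n}^4\le\sum_\chi\mathbb E|\langle\chi,R\rangle|^4\le3Mn^2=3mn^3.$$

By Parseval's identity,

$$\sum_j\mathbb E|R_j|^2=\frac1M\sum_\chi\mathbb E|\langle\chi,R\rangle|^2\le n.$$

Suppose that $\mathbb E(Y-u)_+\le\beta\,\mathbb EY^2/u$ for all $u>0$ and each $Y=\operatorname{Re}R_j$. Since $\Psi(x)\le nu+\sum_j(\operatorname{Re}x_j-u)_+$, the choice $u=\sqrt\beta$ gives $\mathbb E\Psi(R)\le2\sqrt\beta\,n$.

For symmetric $Y$ we can take $\beta=1/8$, because $(y-u)_+\le y_+^2/(4u)$. For Gaussian $Y$, scaling shows that we can take

$$\beta=\max_{u>0}u\big(\phi(u)-u\bar\Phi(u)\big).$$

The derivative of this function is $\phi(u)-2u\bar\Phi(u)$. The maximum is therefore attained at $z$, and equals $z^2\alpha$.

For fixed $m$, Lemma 2.3 now yields

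$$\limsup_n\frac{D(\mathbb B_n)}n\le\frac1{c_*},\qquad\limsup_n\frac{W_{\rm sym}(\mathbb B_n)}n\le\frac12.$$

Compare this with (4.4), and let $m\to\infty$ with $n$ large enough in terms of $m$. This completes the proof of Theorem 4.1. □

## 5. Arbitrary independent summands

When the laws differ, we make the selection separately among the copies of each $X_i$. This leads to the constant $\Gamma$ of (1.3). Algorithms for this kind of variance allocation problem are studied in [9].

**Theorem 5.1.** *In every real or complex separable Banach space,*

$$W\le\Gamma^{-2}D\qquad\text{and}\qquad W\le16(3-2\sqrt2)\,W_{\rm sym}.$$

*The supremum of $W/D$ over finite-dimensional complex spaces equals $\Gamma^{-2}$. Over finite-dimensional real spaces it is at least $\frac89\Gamma^{-2}$.*

The Appendix shows that $3.58<\Gamma^{-2}<3.66$. Since $W_{\rm sym}\le\pi D/2$, the supremum of $W/W_{\rm sym}$ over either field exceeds $\frac2\pi\cdot\frac89\cdot3.58>2.02$. It is at most $16(3-2\sqrt2)<2.75$.

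### 5.1. The upper bounds

Let $(X_{ik})_{i\le n}$, $k\ge1$, be independent copies of the sample. For nonnegative weights with $\sum_{k\le m}a_k^2\le1$, consider

$$R=\sum_{i,k}a_kg_{ik}X_{ik}.$$

Given the copies, $R$ is a Gaussian sum. Subadditivity of the supremum gives $\mathbb E\sigma^2(R)\le v$, so $\mathbb E\|R\|^2\le Dv$. For each $i$, select an index $k$ that maximizes $a_kg_{ik}$. Lemma 2.2 applies with $\eta=1$ and $c=\mathbb E\max_ka_kg_k$. Optimizing over the weights proves the first bound.

For the second bound, take

$$R=\sum_i\Big(\varepsilon_{i1}\frac{X_{i1}+X_{i2}-X_{i3}-X_{i4}}4+\varepsilon_{i2}\frac{X_{i1}-X_{i2}}{\sqrt8}+\varepsilon_{i3}\frac{X_{i3}-X_{i4}}{\sqrt8}\Big).$$

The three coefficient vectors in $\mathbb R^4$ are orthogonal and have length $1/2$. By Bessel's inequality, $\sigma^2(R)\le\frac14\sup_t\sum_{i,k}|\langle t,X_{ik}\rangle|^2$, so again $\mathbb E\sigma^2(R)\le v$. Whatever the signs, one of the four copies of $X_i$ has multiplier $c=(1+\sqrt2)/4$. Lemma 2.2 gives $W\le c^{-2}W_{\rm sym}$, as required.

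### 5.2. Reduction to independent coordinates

The Gaussian vectors used above have independent coefficients on the different copies. To prove optimality, we must show that correlations bring no gain.

Let $E=\{x\in\mathbb K^m:\sum_kx_k=0\}$, and write $\langle s,x\rangle=\sum_ks_kx_k$.

**Lemma 5.2.** *Let $\xi$ be a Gaussian sum in $E$ such that $\mathbb E|\langle s,\xi\rangle|^2\le\|s\|_\infty^2$ for all $s\in E$. Then $\mathbb E\max_k\operatorname{Re}\xi_k\le\rho_m$, where*

$$\rho_m=\begin{cases}\Gamma&\text{if }\mathbb K=\mathbb C,\\ \sqrt{9/8}\,(1+m^{-1/2})\,\Gamma&\text{if }\mathbb K=\mathbb R.\end{cases}$$

*Proof.* Put $w_{kl}=\mathbb E|\xi_k-\xi_l|^2$. By duality for the assignment problem [11, Chapter 17], there are a permutation $\tau$ and real numbers $u_k,u'_k$ such that

$$u_k+u'_l\ge w_{kl}\ \text{ for all }k,l,\qquad\sum_k(u_k+u'_k)=\sum_kw_{k\tau(k)}.$$

Since $w_{kk}=0$, we may define $a_k\ge0$ by $a_k^2=(u_k+u'_k)/2$. As $w$ is symmetric, $a_k^2+a_l^2\ge w_{kl}$. Theorem 2.1(iii) gives

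$$\mathbb E\max_k\operatorname{Re}\xi_k\le\mathbb E\max_ka_kg_k\le\Gamma\sqrt{\mathbb EQ(\xi)},\qquad Q(x)=\frac12\sum_k|x_k-x_{\tau(k)}|^2. \tag{5.1}$$

We bound $\mathbb EQ(\xi)$ by testing $\xi$ against a random vector $s$ independent of it. We build $s$ independently and symmetrically on each cycle of $\tau$, so that the contributions of the cycles to $\mathbb E_s|\langle s,x\rangle|^2$ add up. At fixed points we set $s_k=0$. Consider a cycle of length $\ell\ge2$, label it by $\mathbb Z/\ell\mathbb Z$, and let $Q_0$ be its contribution to $Q$.

*The complex case.* By Parseval's identity,

$$Q_0(x)=\sum_{j=1}^{\ell-1}\frac{1-\cos(2\pi j/\ell)}\ell\,\Big|\sum_ke^{2\pi\mathrm ijk/\ell}x_k\Big|^2.$$

The weights sum to one. Draw $j$ according to them, and put $s_k=\varepsilon e^{2\pi\mathrm ijk/\ell}$ on the cycle, where $\varepsilon$ is a random sign. The resulting vector satisfies $s\in E$, $\|s\|_\infty\le1$ and $\mathbb E_s|\langle s,x\rangle|^2=Q(x)$. Hence $\mathbb EQ(\xi)\le1$.

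*The real case.* If $\ell$ is even, choose at random one of the two alternating perfect matchings of the cycle (they coincide if $\ell=2$). On each matched pair put $s=\pm(1,-1)$, with independent signs. The contribution of the cycle is $Q_0(x)$.

If $\ell$ is odd, choose a uniform vertex and give it an independent sign. Match the remaining vertices along the cycle, and treat the pairs as before. Each edge is used with probability $(\ell-1)/(2\ell)$, so the contribution is

$$\frac{\ell-1}\ell Q_0(x)+\frac1\ell\sum_kx_k^2,$$

where the sum runs over the cycle. For $\ell=3$ we have $\sum_kx_k^2\ge\frac23Q_0(x)$. For $\ell\ge5$ we use $\sum_kx_k^2\ge\frac12Q_0(x)$. In both cases the contribution is at least $\frac89Q_0(x)$.

The vector $s$ need not belong to $E$. However, the sum of its coordinates is a sum of at most $m$ independent signs, so their average $\bar s$ satisfies $\mathbb E\bar s^2\le1/m$. Since $\langle s,\xi\rangle=\langle s-\bar s\mathbf 1,\xi\rangle$, we obtain

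$$\tfrac89\,\mathbb EQ(\xi)\le\mathbb E(1+|\bar s|)^2\le(1+m^{-1/2})^2.$$

Inserting these bounds in (5.1) proves the lemma. □

### 5.3. The example

Fix $m\ge2$. On $\mathbb B_n=E^n$, whose elements we write as $x=(x_1,\dots,x_n)$, define

$$\|x\|=\max\Big\{\max_{k_1,\dots,k_n}\Big|\sum_{i=1}^nx_{ik_i}\Big|,\ \ \sqrt n\,\max_{i\le n}\ \max_{s\in E,\ \|s\|_\infty\le1}|\langle s,x_i\rangle|\Big\}.$$

Call the two families of functionals $\mathcal F_n$ and $\mathcal H_n$. Then $\Psi(x)=\sum_i\max_k\operatorname{Re}x_{ik}$.

Let the $K_i$ be independent and uniform on $\{1,\dots,m\}$. Let $X_i$ equal $e_{K_i}-\mathbf 1/m$ in the $i$th block and zero elsewhere. A functional in $\mathcal F_n$ is bounded by $1$ in modulus on each $X_i$. A functional in $\mathcal H_n$ is bounded by $\sqrt n$ on one summand and vanishes on the others. So $v\le n$. The choice $k_i=K_i$ gives $\|S_n\|\ge n(1-1/m)$, and therefore

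$$W(\mathbb B_n)\ge n(1-1/m)^2.$$

Now let $R=(R_1,\dots,R_n)$ be a Gaussian sum with $\sigma^2(R)\le n$. Testing against $\mathcal H_n$ shows that each block $R_i$ satisfies the hypothesis of Lemma 5.2. Hence $\mathbb E\Psi(R)\le\rho_mn$.

Taking $s=e_k-\mathbf 1/m$ gives $\mathbb E|R_{ik}|^2\le1$, and so $\mathbb E|R_{ik}|^4\le3$. It follows that

$$\mathbb E\|R\|_{\mathcal H_n}^4\le n^2\sum_i\mathbb E\Big(\sum_k|R_{ik}|\Big)^4\le3m^4n^3.$$

By Lemma 2.3,

$$\liminf_n\frac{W(\mathbb B_n)}{D(\mathbb B_n)}\ge\frac{(1-1/m)^2}{\rho_m^2}.$$

Letting $m\to\infty$ completes the proof of Theorem 5.1. □

## 6. Perspective

Two constants remain undetermined, both for summands with different laws.

The first is the supremum of $W/D$ over real spaces. The factor $8/9$ in Lemma 5.2 comes from odd cycles. Three complex numbers of modulus one can sum to zero, whereas three signs cannot. We do not know whether the real and complex suprema actually differ.

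The second is the supremum of $W/W_{\rm sym}$. A sharp answer would seem to require a substitute for the Sudakov–Fernique step that is valid for Rademacher sums.

## Appendix

We prove that $3.58<\Gamma^{-2}<3.66$.

*Lower bound for $\Gamma$.* Take four weights equal to $1/2$ and one equal to zero. Integration by parts gives

$$2\Gamma\ge4\int_0^\infty x\phi(x)\Phi(x)^3\,dx=\frac{\phi(0)}2+12\int_0^\infty\phi^2\Phi^2.$$

The last integral equals $P/(2\sqrt\pi)$, where $P=\mathbb P(g_0>0,\ g_1<g_0/\sqrt2,\ g_2<g_0/\sqrt2)$. By the formula for trivariate normal orthant probabilities,

$$P=\frac18+\frac{2\arcsin(1/\sqrt3)+\arcsin(1/3)}{4\pi}=\frac14.$$

So $\Gamma\ge(3+2^{-1/2})/(4\sqrt\pi)$, which gives $\Gamma^{-2}<3.66$.

*Upper bound for $\Gamma$.* Put $\Lambda=-\int_0^\infty x\ln\Phi(x)\,dx$. Given admissible weights, let $U(x)=-\sum_{k:\,a_k>0}\ln\Phi(x/a_k)$, so that $\int_0^\infty xU(x)\,dx\le\Lambda$. By concavity,

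$$1-e^{-U}\le yU+1-y+y\ln y\qquad(0<y\le1).$$

Take $y=\min(x/b,1)$ with $b=2\sqrt\Lambda$. Then

$$\mathbb E\max_ka_kg_k\le\int_0^\infty(1-e^{-U(x)})\,dx\le\frac\Lambda b+\frac b4=\sqrt\Lambda.$$

It remains to estimate $\Lambda$. For $0\le p\le1/2$ we have $-\ln(1-p)\le p+p^2/2+(8\ln2-5)p^3$. Integration by parts gives

$$\int_0^\infty x\bar\Phi=\frac14,\qquad\int_0^\infty x\bar\Phi^2=\frac18-\frac1{4\pi},\qquad\int_0^\infty x\bar\Phi^3=\frac1{16}-\frac{3-\sqrt3}{8\pi}.$$

Hence $\Gamma^2\le\Lambda<0.2793$, and $\Gamma^{-2}>3.58$.
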